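\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Vio}{\mathrm{Violation}}
\newcommand{\Vm}{V_{\max}}

\title{The Price of Forgetting in Constrained Markov Decision Processes\\ without a Fixed Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how regret depends on memory in Constrained Markov Decision Processes (CMDPs) whose transitions are chosen by an adversary from unknown sets. The question comes from Triple-Q, a model-free algorithm that never stores a transition kernel and restarts its learning whenever its Lagrange multiplier is updated. We measure regret against the largest reward that can be guaranteed subject to the constraints. With one constraint, $K$ episodes and $K^\beta$ bits of memory, the optimal regret is $K^{\max\{(3-\beta)/4,\,2/3\}}$, up to factors polynomial in the problem size and $\log K$. With two or more constraints it is $K^{3/4}$, however much memory is available. The rate $K^{3/4}$ is attained with one Q-table and one virtual queue per constraint. Forgetting therefore has a polynomial cost with one constraint and none with two or more. Both of our algorithms have zero constraint violation, and the lower bounds are unconditional and use an oblivious adversary.
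\end{abstract}

\section{Introduction}
In a CMDP, an agent maximizes its reward while keeping several utilities above given thresholds \cite{Altman}. For a fixed unknown kernel, model-based algorithms achieve $\tilde{\mathcal O}(\sqrt K)$ regret and violation \cite{Efroni}. Wei, Liu and Ying \cite{TripleQ} introduced Triple-Q, which keeps only Q-tables and a virtual queue. It has $\tilde{\mathcal O}(K^{4/5})$ regret and zero violation, and its authors ask what the lower bound for model-free algorithms is. A later model-free algorithm obtains $\tilde{\mathcal O}(\sqrt K)$ on well-separated instances \cite{PRI}.

Triple-Q forgets by design. The queue sets the Lagrange multiplier, and after each queue update the learning rates are reset and the tables are learned again. For a fixed kernel this looks wasteful, since one model would serve every multiplier. However, one reason not to store a model is that there may be no fixed model: other agents or hidden variables may change the transitions. We ask the following question.
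\begin{quote}
\emph{When there is no fixed kernel, does it pay to remember what was learned at earlier values of the virtual queue, and by how much?}
\end{quote}

We let nature choose each transition from an unknown rectangular uncertainty set \cite{Iyengar}. The unconstrained version of this problem is well studied. Tian et al.\ \cite{Tian} proved $\tilde{\mathcal O}(K^{2/3})$ regret against an opponent whose actions are unobserved. Appel and Kosoy \cite{AK} obtained $\tilde{\mathcal O}(\sqrt K)$ in the robust model that we use, and Liu et al.\ \cite{Liu} obtained $\tilde{\mathcal O}(\sqrt K)$ for Markov games with an unobserved opponent. For several objectives, the closest work is by Yu et al.\ \cite{Yu}, who extend Blackwell approachability \cite{Blackwell} to unknown Markov games. Their $\sqrt K$ bound requires observing the opponent's actions, grows with the number of those actions, and uses a stored model. Ganguly et al.\ \cite{Ganguly} prove sublinear regret and violation under adversarial dynamics with a penalty method. Memory lower bounds are known for other online problems, such as prediction with experts \cite{Srinivas}.

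\begin{table}[ht]
\centering
\caption{Optimal dependence on $K$ when the uncertainty sets are unknown.}
\medskip
\begin{tabular}{lccc}
\toprule
Constraints & $\tilde{\mathcal O}(SAH)$ bits & $K^\beta$ bits, $0\le\beta\le\frac13$ & Unlimited memory\\
\midrule
None \cite{AK} & & & $K^{1/2}$\\
One (this paper) & $K^{3/4}$ & $K^{(3-\beta)/4}$ & $K^{2/3}$\\
Two or more (this paper) & $K^{3/4}$ & $K^{3/4}$ & $K^{3/4}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}
We answer the question with matching upper and lower bounds. Below, $S$, $A$, $H$ and $J$ are the numbers of states, actions, steps and constraints, and $\delta$ is Slater's constant.
\begin{itemize}
\item \emph{Fading-Q} keeps one Q-table and has $\tilde{\mathcal O}(\delta^{-1}H^{11/4}(SA)^{1/4}K^{3/4})$ regret and zero violation for any $J$. This also improves the exponent of Triple-Q for a fixed kernel.
\item For $J=1$, \emph{Window} keeps $M$ learners for nearby multipliers and divides the $K^{3/4}$ rate by $M^{1/4}$, until the rate reaches $K^{2/3}$.
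\item For $J=1$, every algorithm with $B\ge S$ bits has regret or violation $\tilde\Omega((S^2/B)^{1/4}K^{3/4})$, and every algorithm has $\tilde\Omega(S^{1/3}K^{2/3})$. For $J\ge2$, every algorithm has $\tilde\Omega(S^{1/4}K^{3/4})$.
\end{itemize}

The exponents have a simple explanation. To be accurate within $\gamma$, the agent must learn separately for each cell of width $\gamma$ in the space of multipliers, and each cell takes about $\gamma^{-2}$ episodes. Nature can move the multiplier along a random walk for $\gamma^{-2}$ steps. On a line, this walk visits only $\gamma^{-1}$ cells and returns to each of them often, so memory helps. In the plane it visits nearly $\gamma^{-2}$ cells, so memory does not help.

Our lower bounds use $S$ and $H$ at least logarithmic in $K$, and they rely on the kernel changing. They do not settle the question of \cite{TripleQ} for a fixed kernel.

\section{Problem Formulation}
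Each episode has $H$ steps and starts from a fixed state $x_1$. A random initial state can be simulated with one extra step. At step $h$ the agent observes $x_h$, takes action $a_h$, and observes a reward $r_h(x_h,a_h)\in[0,1]$ and a utility vector $g_h(x_h,a_h)\in[0,1]^J$. Nature then chooses a distribution $P\in\mathcal P_h(x_h,a_h)$, possibly depending on the whole history, and $x_{h+1}\sim P$. The sets $\mathcal P_h(x,a)$ are nonempty and otherwise arbitrary. The agent knows neither these sets nor $r$ and $g$, and it does not see $P$. Nature is \emph{oblivious} if it fixes a kernel for each episode in advance.

Let $R_k$ and $G_k$ be the total reward and utility in episode $k$, and let $\rho\in[0,H]^J$ be the thresholds. For $\lambda\in\mathbb R_+^J$, the robust pseudo-Q-function is defined by $U^\lambda_{H+1}=0$ and
\[
F_h^\lambda(x,a)=r_h(x,a)+\lambda\cdot g_h(x,a)+\inf_{P\in\mathcal P_h(x,a)}PU^\lambda_{h+1},\qquad U_h^\lambda(x)=\max_aF_h^\lambda(x,a).
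\]
Write $U^\lambda=U_1^\lambda(x_1)$, $D(\lambda)=U^\lambda-\lambda\cdot\rho$ and $\OPT=\inf_{\lambda\ge0}D(\lambda)$. For a given behavior of nature,
\[
\Reg(K)=K\cdot\OPT-\E\sum_{k=1}^KR_k,\qquad \Vio(K)=\max_j\E\sum_{k=1}^K(\rho_j-G_{k,j}).
\]
If every set is a singleton, linear programming duality shows that $\OPT$ is the usual CMDP optimum.

\begin{assumption}[Slater's Condition]
For some $\delta>0$, there is a policy whose $j$th expected utility in an episode is at least $\rho_j+\delta$, for every $j$ and every behavior of nature.
\end{assumption}
Our algorithms use $\delta$, and any smaller positive number will do. For example, the choice $1/\ln K$ costs only logarithmic factors and is valid once $K\ge e^{1/\delta}$, a condition that also appears in \cite{TripleQ}.

\begin{proposition}\label{pr:opt}
We have $0\le\OPT\le H$ and $D(\lambda)\ge\max\{\OPT,\delta\|\lambda\|_1\}$. If an agent has expected reward $vK-o(K)$ and violation $o(K)$ against every behavior of nature, then $v\le\OPT$.
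\end{proposition}
\begin{proof}
Fix $\lambda$ and let nature choose distributions within $\xi$ of each infimum in $F^\lambda$. By backward induction, every agent has $\E[R_k+\lambda\cdot G_k]\le U^\lambda+H\xi$. Let $\xi\to0$. Applied to the Slater policy, this gives $D(\lambda)\ge\delta\|\lambda\|_1$. Applied to the agent in the statement, it gives $v\le D(\lambda)$. Finally, $\OPT\le D(0)\le H$.
\end{proof}

\begin{remark}
An agent that knows the model attains $\OPT$ with $\tilde{\mathcal O}(\sqrt K)$ regret (Remark \ref{re:known}). So $\OPT$ is exactly the reward that can be guaranteed, and our slower rates are caused by learning. It can exceed the guarantee of every fixed policy. Suppose that three actions lead to the (reward, utility) pairs $(1,0)$, $(0,1)$, and nature's choice of $(1,\frac12)$ or $(\frac12,1)$, and let $\rho=\frac12$. A fixed policy that is always feasible guarantees at most $\frac12$, while $\OPT=D(\frac12)=\frac34$.
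\end{remark}

An algorithm \emph{uses $B$ bits} if it carries at most $B$ bits, besides the episode index, from one episode to the next. It may be randomized, and its computation within an episode is unrestricted. Throughout, $K\ge2$ and
\[
\iota=\ln(2SAHJK),\qquad \Lambda=8H/\delta\ge8 .
\]
In the upper bounds, each stored real number takes $\mathcal O(\iota)$ bits. Rounding upward at precision $e^{-10\iota}$ causes errors that the constants absorb, and we leave it out of the notation.

\section{Fading-Q and Window}
Both algorithms move a multiplier in response to $u_k=\rho+\epsilon\mathbf 1-G_k$. As in Triple-Q, the extra utility $\epsilon$ makes the final violation nonpositive. Fading-Q is based on the following ideas.
\begin{itemize}
\item It runs optimistic Q-learning \cite{Jin} with a \emph{constant} learning rate. The differences between the table and its targets then telescope, whichever kernels nature chooses, and no frames are needed.
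\item Triple-Q adds an extra bonus after each frame to keep its tables optimistic. Fading-Q adds a small one after each episode.
\item The queues are fed with observed utilities and turned into multipliers by exponential weights, so $J$ enters the regret only through $\iota$.
\end{itemize}

\noindent\textbf{Algorithm 1: Fading-Q.} Set $\gamma=(SAH^7\iota^2/K)^{1/4}$ and
\[
\alpha=\frac{\gamma^2}{H^4\iota},\quad \eta=\frac{\gamma K}{\iota},\quad \epsilon=12\gamma,\quad \Vm=(1+\Lambda)H,\quad b=\Vm\sqrt{\alpha\iota},\quad \omega=\frac{\Lambda H^2}{\eta}.
\]
Initialize $Z=0\in\mathbb R^J$ and $Q_h(x,a)=\Vm+b$. Write $V_h(x)=\min\{\Vm,\max_aQ_h(x,a)\}$ and $V_{H+1}=0$. In episode $k$:
\begin{enumerate}
\item Set $\lambda_j=\Lambda e^{Z_j/\eta}/(1+\sum_{i=1}^Je^{Z_i/\eta})$ for each $j$.
\item For $h=1,\dots,H$, take $a_h\in\arg\max_aQ_h(x_h,a)$, observe $r_h,g_h,x_{h+1}$, and update
\[
Q_h(x_h,a_h)\leftarrow(1-\alpha)Q_h(x_h,a_h)+\alpha\big(r_h+\lambda\cdot g_h+V_{h+1}(x_{h+1})+b\big).
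\]
\item Set $Z\leftarrow Z+u_k$ and add $\omega$ to every entry of $Q$. A common offset does this in constant time.
\end{enumerate}

Window is for $J=1$. It has frames, but a frame ends when the multiplier has traveled a given distance, not after a given time. The multiplier is then pulled halfway back, as in the Lookahead optimizer \cite{Lookahead}. We show that this creates enough negative regret to pay for erasing everything. Window calls an unconstrained learner, \textsc{Learn}, which is described in Appendix \ref{app:learn} and takes exponential time.

\medskip
\noindent\textbf{Algorithm 2: Window.} Given an integer $M$, set $\Gamma=216S^3AH^6\iota^4$ and
\[
\gamma=\Big(\frac{\Lambda^2\Gamma}{MK}\Big)^{1/4},\qquad w=M\gamma,\qquad s=\frac{M\gamma^3}{8\Lambda\Gamma},\qquad \epsilon=18\gamma .
\]
Initialize $\lambda=0$ and start a frame.
\begin{enumerate}
\item At the start of a frame, set $\lambda^\circ=\lambda$ and split $(\lambda^\circ-w,\lambda^\circ+w)$ into $M$ equal cells. For each cell, let $\mu$ be the positive part of its midpoint. Start a fresh copy of \textsc{Learn} with accuracy $\gamma$ and reward $(r+\mu g)/(1+\mu)$.
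\item Episode $k$ is played by the copy whose cell contains $\lambda$. Afterwards, $\lambda\leftarrow(\lambda+su_k)^+$.
\item If $|\lambda-\lambda^\circ|\ge w$, set $\lambda\leftarrow(\lambda+\lambda^\circ)/2$, erase all copies, and start a new frame.
\end{enumerate}

The first two theorems hold for every behavior of nature.

\begin{theorem}\label{th:fade}
Fading-Q uses $\mathcal O((SAH+J)\iota)$ bits. If $K\ge(24/\delta)^4SAH^7\iota^2$, then
\[
\Reg(K)\le\frac{108}{\delta}H^{11/4}(SA)^{1/4}\iota^{1/2}K^{3/4},\qquad \Vio(K)\le0 .
\]
\end{theorem}

\begin{theorem}\label{th:window}
Let $J=1$, $K\ge8^4\Lambda^6\Gamma$ and $1\le M\le(K/(\Lambda^2\Gamma))^{1/3}$. Window uses $\mathcal O(MS^3H^3\iota^2)$ bits, and
\[
\Reg(K)\le11H\Lambda(\Lambda^2\Gamma)^{1/4}\,\frac{K^{3/4}}{M^{1/4}},\qquad \Vio(K)\le0 .
\]
\end{theorem}

\begin{theorem}\label{th:lower}
There is a universal constant $c_0>0$ with the following property. Let $20\log_2K\le S\le K$, $A\ge3$ and $H\ge\log_2K+3$. For every algorithm there are an instance with $\delta=1/8$ and an oblivious nature such that
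\[
\max\{\Reg(K),\Vio(K)\}\ge\frac{c_0}{\log K}\cdot
\begin{cases}
S^{1/4}K^{3/4}&\text{if }J\ge2,\\
S^{1/3}K^{2/3}&\text{if }J=1,\\
(S^2/B)^{1/4}K^{3/4}&\text{if $J=1$ and the algorithm uses $B\ge S$ bits.}
\end{cases}
\]
\end{theorem}

\begin{corollary}
Let $\mathrm{poly}$ denote polynomials in $S,A,H,J,1/\delta$ and $\log K$, and fix $\beta\ge0$. Consider algorithms with $K^\beta\,\mathrm{poly}$ bits whose regret and violation are always at most $K^a\,\mathrm{poly}$. The smallest possible $a$ is $\max\{(3-\beta)/4,\,2/3\}$ for $J=1$, and $3/4$ for every $J\ge2$.
\end{corollary}
\begin{proof}
For the upper bounds use Theorem \ref{th:fade}, and Theorem \ref{th:window} with $M=\lfloor\min\{K^\beta,(K/(\Lambda^2\Gamma))^{1/3}\}\rfloor$. If $K$ is below their thresholds, the trivial bound $HK$ is itself $\mathrm{poly}$. For the lower bounds, take $A=3$ and $S,H=\Theta(\log K)$ in Theorem \ref{th:lower}.
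\end{proof}

\section{Proof of the Main Theorems}
\subsection{Notation}
A subscript $k$ on $\lambda$, $Z$, $Q$ or $V$ denotes the value used at the start of episode $k$. The Lagrangian loss in that episode is
\[
\ell_k=U^{\lambda_k}-R_k-\lambda_k\cdot G_k .
\]
Both algorithms have $\epsilon\le\delta/2$, so $\|u_k\|_\infty\le H$. By Proposition \ref{pr:opt},
\begin{equation}\label{eq:basic}
\lambda_k\cdot u_k=\ell_k+R_k-D(\lambda_k)+\epsilon\|\lambda_k\|_1\le\ell_k+R_k-(1-\epsilon/\delta)D(\lambda_k).
\end{equation}
Backward induction also shows that $F_h^\lambda(x,a)$ is nondecreasing in $\lambda$ and $H$-Lipschitz in the norm $\|\cdot\|_1$.

\subsection{Regret and Constraint Violation of Fading-Q}
\subsubsection{Outline of the Analysis}
Lemma \ref{le:queue} reduces both bounds to a bound on $\sum\ell_k$ over every interval of episodes. Intervals are needed because nature can be generous with reward while withholding utility. Lemma \ref{le:table} proves the interval bound by optimism and telescoping.

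\subsubsection{Detailed Proof}
\begin{lemma}\label{le:queue}
Let $Z$ and $\lambda$ be updated as in Fading-Q, with any $\eta>0$ and $\epsilon\le\delta/2$. Suppose that, with probability at least $1-1/K$, $\sum_{k\in I}\ell_k\le\mathcal E$ for all intervals $I$, where $\mathcal E\ge0$ and
\begin{equation}\label{eq:eps}
\epsilon K\ge\eta\iota+\frac{KH^2}{2\eta}+\frac{\mathcal E}{\Lambda}+3H .
\end{equation}
Then $\Reg(K)\le9H\epsilon K/\delta$ and $\Vio(K)\le0$.
\end{lemma}
\begin{proof}
Let $\Psi(Z)=\Lambda\eta\ln(1+\sum_je^{Z_j/\eta})$. Hoeffding's lemma gives $\Psi(Z_{k+1})-\Psi(Z_k)\le\lambda_k\cdot u_k+\Lambda H^2/(2\eta)$. On the assumed event, \eqref{eq:basic} then shows that for $I=[k_1,k_2]$,
\begin{equation}\label{eq:drift}
\Psi(Z_{k_2+1})-\Psi(Z_{k_1})\le\mathcal E+\frac{K\Lambda H^2}{2\eta}+\sum_{k\in I}\big(R_k-(1-\epsilon/\delta)D(\lambda_k)\big).
\end{equation}
Take $I=[1,K]$ and use $\Psi\ge0$, $\Psi(0)\le\Lambda\eta\iota$ and $D\ge\OPT$. This gives
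\[
K\cdot\OPT-\sum_kR_k\le\epsilon KH/\delta+\Lambda(\epsilon K-3H).
\]
The complementary event adds at most $H$ in expectation, which proves the regret bound.

For the violation, let $k_0\le K+1$ be the last index with $\max_jZ_{k_0,j}\le0$, and suppose that $k_0\le K$. For $k>k_0$ we have $\|\lambda_k\|_1\ge\Lambda/2$, so $(1-\epsilon/\delta)D(\lambda_k)\ge\delta\Lambda/4\ge R_k$. Also $\Psi(Z_{k_0+1})\le\Lambda(H+\eta\iota)$, and $\Psi(Z)\ge\Lambda\max_jZ_j$. Applying \eqref{eq:drift} to $[k_0+1,K]$ gives $\max_jZ_{K+1,j}\le\epsilon K-2H$. This is also true if $k_0=K+1$. Hence $\sum_k(\rho_j-G_{k,j})\le-2H$ on the event, and $\Vio(K)\le-2H(1-1/K)+H\le0$.
\end{proof}

\begin{remark}\label{re:known}
An agent that knows the model can act greedily for $F^{\lambda_k}$. Then $\ell_k$ has nonpositive conditional mean, and Azuma's inequality allows $\mathcal E=\mathcal O(\Lambda H\sqrt{K\iota})$. With $\eta=H\sqrt{K/\iota}$, the lemma gives $\tilde{\mathcal O}(H^2\sqrt K/\delta)$ regret and zero violation for large $K$.
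\end{remark}

\begin{lemma}\label{le:table}
Under Fading-Q, with probability at least $1-1/K$, every interval $I$ satisfies
\[
\sum_{k\in I}\ell_k\le\mathcal E:=HKb+SAH(3\Vm+2\omega K)/\alpha .
\]
\end{lemma}
\begin{proof}
Along the segment from $Z_k$ to $Z_{k+1}$, the derivative of $\lambda_j$ is $\lambda_j(u_{k,j}-\bar u)/\eta$, where $\bar u=\lambda\cdot u_k/\Lambda$. A random variable with values in $[-H,H]$ has mean absolute deviation at most $H$, so $\|\lambda_{k+1}-\lambda_k\|_1\le\Lambda H/\eta$. Hence each entry of $F^{\lambda_k}$ changes by at most $\omega$ per episode.

\emph{Optimism.} Fix $(h,x,a)$. Suppose that its $t$th visit is in episode $k$, where nature chooses $P$ and the next state is $x'$. Put $\xi_t=U_{h+1}^{\lambda_k}(x')-PU_{h+1}^{\lambda_k}$, and define $Y_0=0$ and $Y_t=(1-\alpha)Y_{t-1}+\alpha\xi_t$. The $\xi_t$ are martingale differences with conditional range at most $\Vm$. Their weights in $Y_t$ have squares summing to at most $\alpha$, so $\Pr(Y_t<-b)\le e^{-2\iota}$. With probability at least $1-1/K$, we therefore have $Y_t\ge-b$ for all $(h,x,a,t)$.

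On this event we show by induction on $k$ that every entry satisfies
\[
Q_{k,h}(x,a)-F_h^{\lambda_k}(x,a)\ge b+Y_t\ge0,
\]
where $t$ counts its visits before episode $k$. This holds for $k=1$. If it holds for $k$, then $V_{k,h+1}\ge U_{h+1}^{\lambda_k}$, so the target of a visited entry is at least $F_h^{\lambda_k}(x,a)+\xi_{t+1}+b$. After the update, the difference is at least $(1-\alpha)(b+Y_t)+\alpha(\xi_{t+1}+b)=b+Y_{t+1}$. For every entry, the extra bonus $\omega$ covers the change from $\lambda_k$ to $\lambda_{k+1}$.

\emph{Telescoping.} We now have $U^{\lambda_k}\le V_{k,1}(x_1)$, and $V_{k,h}(x_h)\le Q_{k,h}(x_h,a_h)$ by the greedy choice. Let $\Sigma_k$ be the sum of all entries of $Q_k$. The update rule gives
\[
\ell_k\le\sum_h\big(Q_{k,h}(x_h,a_h)-r_h-\lambda_k\cdot g_h-V_{k,h+1}(x_{h+1})\big)=Hb+\frac{\Sigma_k-\Sigma_{k+1}+SAH\omega}{\alpha}.
\]
Since $b\le\Vm$, every target lies in $[0,3\Vm]$, and so every entry lies in $[0,3\Vm+\omega K]$. Summing over $I$ proves the lemma.
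\end{proof}

It remains to check \eqref{eq:eps}. The condition on $K$ says that $\epsilon=12\gamma\le\delta/2$. Using $\Vm\le\frac98\Lambda H$, $SAH^7\iota^2=\gamma^4K$ and $\gamma\le H$, we get
\[
\frac{\mathcal E}{\Lambda}\le\frac98\gamma K+\frac{4SAH^6\iota}{\gamma^2}+\frac{2SAH^7\iota^2}{\gamma^3}\le\Big(\frac98+4+2\Big)\gamma K .
\]
The other three terms in \eqref{eq:eps} are at most $\gamma K$, $\gamma K/2$ and $3\gamma K$. The total is below $12\gamma K$, which proves Theorem \ref{th:fade}.

\subsection{Regret and Constraint Violation of Window}
\subsubsection{Outline of the Analysis}
Every frame pays a fixed cost to train its $M$ learners. A completed frame also gains $w^2/(4s)$ from the halving step, and $s$ is chosen so that the two amounts are equal. Only the last frame is left unpaid. We use the following lemma, proved in Appendix \ref{app:learn}.

\begin{lemma}\label{le:learn}
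Let $H/K\le\gamma\le1$. A copy of \textsc{Learn} for a reward $f_h(x,a)\in[0,1]$ uses $\mathcal O(S^3H^3\iota^2)$ bits. Let $U_f$ be the robust value of $x_1$ for this reward. Suppose that copies are started, and episodes are assigned to them, according to the past. With probability at least $1-1/K$, for every copy and every $n$, the total reward in its first $n$ episodes is at least $nU_f-3\gamma n-\Gamma/\gamma$.
\end{lemma}

\subsubsection{Detailed Proof}
The assumptions of Theorem \ref{th:window} give
\[
H/K\le\gamma\le1/(8\Lambda),\qquad w\le1,\qquad sH^2\le\gamma,\qquad \epsilon\le\delta/2 .
\]
We work on the event of Lemma \ref{le:learn}. Consider the first $n$ episodes of a frame with $\lambda^\circ\le\Lambda-2$, and let $\lambda$ be the multiplier after them, before any halving. Each $\lambda_k$ is within $\gamma$ of the $\mu$ of its cell. Replacing $\mu$ by $\lambda_k$ changes $U^\mu-\mu G_k$ by at most $H\gamma$. Since $1+\mu\le2\Lambda$, summing Lemma \ref{le:learn} over the $M$ copies gives
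\[
\sum_k\ell_k\le(6\Lambda+H)\gamma n+\frac{2\Lambda M\Gamma}{\gamma}=(6\Lambda+H)\gamma n+\frac{w^2}{4s}.
\]
The multiplier update satisfies $((\lambda_k+su_k)^+)^2\le\lambda_k^2+2s\lambda_ku_k+s^2H^2$. Put $\kappa=8H\Lambda\gamma\le H$. Together with \eqref{eq:basic}, these bounds give
\begin{equation}\label{eq:frame}
\frac{\lambda^2-(\lambda^\circ)^2}{2s}-\frac{w^2}{4s}\le\sum_k\big(R_k+\kappa-(1-\epsilon/\delta)D(\lambda_k)\big).
\end{equation}

\emph{The multiplier stays bounded.} We claim that every frame has $\lambda^\circ\le\Lambda/2+2$, so that \eqref{eq:frame} always applies. This holds for the first frame. If $\lambda^\circ<\Lambda/2+1$, the next frame starts at most $(w+sH)/2\le1$ higher. If $\Lambda/2+1\le\lambda^\circ\le\Lambda/2+2$, every $\lambda_k$ in the frame is at least $\Lambda/2$, and so $(1-\epsilon/\delta)D(\lambda_k)\ge2H\ge R_k+\kappa$. Then \eqref{eq:frame} gives $\lambda^2\le(\lambda^\circ)^2+w^2/2<(\lambda^\circ+w)^2$, and the frame can only end downward. This proves the claim, and all multipliers are at most $\Lambda$.

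\emph{Regret.} Apply \eqref{eq:frame} to a whole frame and put $\lambda^+=(\lambda+\lambda^\circ)/2$. Its left side equals
\[
\frac{(\lambda^+)^2-(\lambda^\circ)^2}{s}+\frac{(\lambda-\lambda^\circ)^2-w^2}{4s}.
\]
The first term telescopes over frames to a nonnegative number. The second is nonnegative for completed frames and at least $-w^2/(4s)$ for the last one. Moreover, $w^2/(4s)=2w^2\gamma K/\Lambda\le\gamma K$. Adding $H$ for the complementary event,
\[
\Reg(K)\le\epsilon KH/\delta+\kappa K+\gamma K+H\le11H\Lambda\gamma K .
\]

\emph{Violation.} In each frame, $\sum_ku_k\le(\lambda-\lambda^\circ)/s=2(\lambda^+-\lambda^\circ)/s$. Over all frames, $\sum_ku_k\le2\Lambda/s=16\gamma K$. Hence $\sum_k(\rho-G_k)\le-2\gamma K\le-2H$ on the event, and $\Vio(K)\le0$ as before. This proves Theorem \ref{th:window}.

\subsection{Lower Bounds}
\subsubsection{Outline of the Analysis}
\begin{itemize}
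\item \textbf{Step 1.} We build an instance with a grid of \emph{prices} $c$ and independent hidden bits for each price. For each $c$, nature has a kernel under which $c$ is an optimal multiplier and a wrong guess of a hidden bit costs $\Delta$.
\item \textbf{Step 2.} Nature moves the price along a martingale. The agent then cannot gain by acquiring utility when it is cheap, so wrong guesses turn into regret or violation.
\item \textbf{Step 3.} A constant fraction of the guesses are wrong unless the walk returns often to prices that the agent remembers.
\end{itemize}

\subsubsection{Detailed Proof}
We use rewards and utilities in $[-1,1]$ and thresholds $0$. Applying $y\mapsto(1+y)/2$ to every reward and utility and setting $\rho_j=H/2$ returns us to our model. It halves the regret, the violation and Slater's constant.

\paragraph{Step 1: the instance.}
Let $d=\min\{J,2\}$, $m=\lfloor S/2\rfloor$, $N=2^L$ with $L\ge4$, and $\Delta=1/(4dNL)$. The prices form the grid
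\[
\mathcal C=\Big\{\frac1{2N},\frac3{2N},\dots,\frac{2N-1}{2N}\Big\}^d,
\]
padded with zeros when viewed in $\mathbb R^J$. Define triangle waves by
\[
s_1(t)=t-\tfrac12,\qquad s_l(t)=|s_{l-1}(t)|-2^{-l}\quad(2\le l\le L),
\]
as in depth separations for neural networks \cite{Telgarsky}. Write $\sigma_l(t)$ for the sign of $s_l(t)$. At a grid point $t$, each $s_l(t)$ is an odd multiple of $1/(2N)$, and $|s_l(t)|\le2^{-l}$. Hence $|s_l(t)|\ge1/(2N)$, with equality for $l=L$. Running the recursion backward shows that $\sigma_1(t),\dots,\sigma_L(t)$ determine $t$.

The instance depends on hidden bits $\phi(c,i)\in\{\pm1\}$ for $c\in\mathcal C$ and $i\le m$. Below, $j\le d$, $l\le L$ and $\sigma=\pm1$. Unspecified payoffs are zero, and unspecified actions duplicate a specified one.
\begin{itemize}
\item \emph{Wave states} $(j,l,\sigma)$. State $(j,1,\sigma)$ gives reward $-\sigma/2$ and $j$th utility $\sigma$, and moves to an absorbing sink. For $l\ge2$, state $(j,l,\sigma)$ gives reward $-\sigma2^{-l}$ and moves to one of $(j,l-1,\pm1)$. The agent chooses which one if $\sigma=1$, and nature chooses if $\sigma=-1$.
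\item \emph{Audit states} $[j,l,\sigma]$. The agent either moves to the sink, or takes reward $1/(2N)$ and moves to the wave state $(j,l,-\sigma)$.
\item \emph{Win} and \emph{lose} give rewards $1$ and $-1$, and move to the sink.
\item \emph{Test states} $i\le m$. The initial state moves to a uniformly random test state. There, a safe action gives reward $-1$ and all utilities $1/4$, and moves to the sink. The other actions are guesses $a=\pm1$. After a guess, the uncertainty set contains one distribution for each $c\in\mathcal C$. It puts mass $1/(2dL)$ on each audit state $[j,l,\sigma_l(c_j)]$. It puts mass $\frac14-\frac\Delta2\mathbb I\{a\ne\phi(c,i)\}$ on win, and the remaining mass on lose.
\end{itemize}
This needs at most $m+8L+4$ states and $L+3$ steps. The safe action gives Slater's constant $1/4$, which becomes $1/8$ after rescaling. Let $P^c$ be the kernel that uses the distribution indexed by $c$ at every test state and moves from $(j,l,-1)$ to $(j,l-1,-\sigma_{l-1}(c_j))$.

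\begin{lemma}\label{le:instance}
For every $\phi$, we have $\OPT\ge0$. Under $P^c$, every policy satisfies
\[
\E[R+c\cdot G]\le-\Delta\Pr(\text{the action at the test state $i$ is not }\phi(c,i)).
\]
\end{lemma}
\begin{proof}
Fix $\lambda$. By induction on $l$, the robust value of $(j,l,\sigma)$ is $\sigma s_l(\lambda_j)$. So the value of $[j,l,\sigma]$ is $(\frac1{2N}-\sigma s_l(\lambda_j))^+$.

At most one price $c$ has $\sigma_l(c_j)s_l(\lambda_j)>0$ for all $j$ and $l$. At test state $i$, guess $\phi(c,i)$ for this price, or guess arbitrarily if there is none. If nature chooses this price, the value is nonnegative. Any other price puts mass $1/(2dL)$ on an audit state of value at least $1/(2N)$. That contributes at least $\Delta$ and offsets a wrong guess. Hence $U^\lambda\ge0$ for all $\lambda$.

For $\lambda=c$, the kernel $P^c$ makes nature's minimizing choice at each wave state, so the values above are the optimal values under $P^c$. Each audit state that can be reached has value $(\frac1{2N}-|s_l(c_j)|)^+=0$. The right guess is therefore worth $0$, the wrong guess $-\Delta$, and the safe action at most $-1/2$.
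\end{proof}

\paragraph{Step 2: a martingale of prices.}
Let $T_0=N^2/256$ and assume $T_0\le K$. Divide the episodes into $T_0$ blocks of $n=\lfloor K/T_0\rfloor$ episodes, and let any remaining episodes keep the price of the last block. The price starts at the $(N/2)$th grid point in each coordinate. Between blocks, each coordinate moves by an independent fair step $\pm1/N$. The walk stops when some coordinate reaches an end of the grid. By Kolmogorov's inequality, this happens with probability at most $dT_0/(N/4)^2\le1/8$.

Draw the bits $\phi$ uniformly and independently of the walk, and use $P^{c_k}$ in episode $k$, where $c_k$ is the current price. Let $W$ be the number of episodes in which the action at the test state $i_k$ is not $\phi(c_k,i_k)$. Given $\phi$ and everything up to the end of episode $k$, the final price $c_K$ has mean $c_k$. Thus $\E[c_K\cdot G_k]=\E[c_k\cdot G_k]$, and Lemma \ref{le:instance} gives
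\[
\E\Big[-\sum_kR_k-c_K\cdot\sum_kG_k\Big]\ge\Delta\,\E W .
\]
Fixing $\phi$ and the walk gives an instance and an oblivious nature. We have $\OPT\ge0$, $c_K\ge0$ and $\|c_K\|_1\le2$. So for some such choice, after rescaling,
\begin{equation}\label{eq:wrong}
\max\{\Reg(K),\Vio(K)\}\ge\Delta\,\E W/6 .
\end{equation}

\paragraph{Step 3: counting wrong guesses.}
Group the blocks into segments of $T$ blocks, where $T$ divides $T_0$. A segment has $\bar n=nT$ episodes. Let $p$ be the probability that the unstopped walk has the same position at two independent uniform blocks of a segment. A simple random walk is at its starting point after $t$ steps with probability at most $(t+1)^{-1/2}$. Hence
\begin{equation}\label{eq:p}
p\le\frac2T\sum_{t=1}^Tt^{-d/2}\le
\begin{cases}4/\sqrt T,&d=1,\\ 2(1+\ln T)/T,&d=2.\end{cases}
\end{equation}

\begin{lemma}\label{le:info}
Suppose that the agent enters each segment with at most $B$ bits, and that
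\begin{equation}\label{eq:cond}
\Big(\frac1{\bar n}+\frac pm\Big)\big(B+2\Delta^2\bar n\big)\le\frac18 .
\end{equation}
Then $\E W\ge K/16$. If $T=T_0$, this holds with $B=0$ for every algorithm.
\end{lemma}
\begin{proof}
Fix a segment, and condition on the whole walk and on all the test states $i_k$. These are independent of $\phi$. Let $X$ consist of the memory at the start of the segment, together with the agent's random bits and observations during the segment.

Only the transitions out of test states depend on $\phi$. The relative entropy of such a transition from its law under a right guess is at most the $\chi^2$-divergence, which is at most $2\Delta^2$. By the chain rule, $I(\phi;X)\le B+2\Delta^2\bar n$. The bits are independent, so the numbers $I_{c,i}=I(\phi(c,i);X)$ have sum at most $B+2\Delta^2\bar n$.

Every action in the segment is a function of $X$. By Pinsker's inequality, the action in episode $k$ is right with probability at most $\frac12+\sqrt{I_{c_k,i_k}/2}$. Let $n_{c,i}$ count the episodes of the segment with $(c_k,i_k)=(c,i)$. By Cauchy--Schwarz, the conditional expected number of right guesses is at most
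\[
\frac{\bar n}2+\Big(\frac12\big(B+2\Delta^2\bar n\big)\sum_{c,i}n_{c,i}^2\Big)^{1/2}.
\]
Let $\mathcal N$ be the event that the walk never stops. On $\mathcal N$ it agrees with the unstopped walk, and the test states are independent and uniform. Therefore
\[
\E\Big[\mathbb I_{\mathcal N}\sum_{c,i}n_{c,i}^2\Big]\le\bar n+\bar n^2p/m .
\]
By Jensen's inequality and \eqref{eq:cond}, the expected fraction of right guesses is at most $\frac12+\frac12\Pr(\mathcal N^c)+\frac14\le\frac{13}{16}$. The segments cover $nT_0\ge K/2$ episodes, so $\E W\ge K/16$. If there is only one segment, the initial memory is independent of $\phi$.
\end{proof}

Under \eqref{eq:cond}, inequality \eqref{eq:wrong} gives a lower bound of $K/(384dNL)$. It remains to choose $N$. Each choice below has $16\le N\le16K^{1/3}$. The assumptions imply $K\ge64$, so $T_0\le K$, $L\le\log_2K$, and the instance fits within $S$ states and $H$ steps. Note also that $2\Delta^2\le1/(128N^2)$ is negligible in \eqref{eq:cond}.

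\emph{Two or more constraints.} Take $T=T_0$ and $B=0$. By \eqref{eq:p}, $p\le1024L/N^2$, so $2\Delta^2\bar np/m\le8K/(mN^4)$. Let $N\ge16$ be the least power of two with $N^4\ge128K/m$. Then \eqref{eq:cond} holds and $N\le16(K/m)^{1/4}$.

\emph{One constraint.} Take $T=T_0$ and $B=0$. Now $p\le64/N$, so $2\Delta^2\bar np/m\le K/(2mN^3)$. Let $N\ge16$ be the least power of two with $N^3\ge8K/m$. Then \eqref{eq:cond} holds and $N\le16(K/m)^{1/3}$.

\emph{One constraint and $B$ bits.} Choose a power of two $z\in[128B/m,256B/m]$. If $z^3>K/(256m)$, then $(m^2/B)^{1/4}K^{3/4}=\mathcal O(m^{1/3}K^{2/3})$, and the previous case suffices. Otherwise, let $T=z^2$ and let $N$ be the least power of two with $N^4\ge256Kz/m$. Then $16z\le N\le8(Kz/m)^{1/4}$, so $T$ divides $T_0$. We have $p\le4/z$ and $128Kz^2/N^2\le\bar n\le256Kz^2/N^2$. It follows that
\[
\frac{Bp}m\le\frac1{32},\qquad \frac{2\Delta^2\bar np}{m}\le\frac{8Kz}{mN^4}\le\frac1{32},\qquad \bar n\ge2z^{3/2}\sqrt{Km}\ge2zm\ge256B .
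\]
So \eqref{eq:cond} holds, and $N\le32(KB/m^2)^{1/4}$.

Substituting the three bounds on $N$ into $K/(384dNL)$ proves Theorem \ref{th:lower}.

\section{Conclusions}
We determined the optimal regret exponent, as a function of memory, for CMDPs without a fixed kernel. Among algorithms with $\tilde{\mathcal O}(SAH)$ bits, the exponent is $3/4$ already for one constraint, and a simplified Triple-Q attains it. Larger memory lowers the exponent to $2/3$ for one constraint and leaves it unchanged for two or more.

Several questions remain. We have not matched the polynomial factors in $A$, $H$ and $1/\delta$, or the factor in $S$ for Window. We give no polynomial-time version of Window. Our lower bounds also do not apply to the weaker benchmark of the best fixed robust policy.

\appendix
\section{Notation Table}
\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Definition\\
\midrule
$R_k$, $G_k$ & Total reward and utility vector in episode $k$\\
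$F_h^\lambda$, $U_h^\lambda$ & Robust pseudo-Q-function and value function\\
$D(\lambda)$, $\OPT$ & Dual function and its infimum\\
$u_k$, $\ell_k$ & Queue increment and Lagrangian loss\\
$\gamma$, $\epsilon$ & Target accuracy and extra utility\\
$\Lambda$, $\iota$, $\Gamma$ & $8H/\delta$,\ \ $\ln(2SAHJK)$,\ \ $216S^3AH^6\iota^4$\\
$B$, $M$ & Bits of memory, and learners per frame\\
\bottomrule
\end{tabular}
\end{center}

\section{Useful Lemmas}\label{app:learn}
This appendix constructs \textsc{Learn} and proves Lemma \ref{le:learn}. The $\sqrt K$ rate without constraints is due to \cite{AK}, but Window also needs the memory to be polylogarithmic in $K$. We eliminate candidate value functions at a balanced point, an idea that Chen, Li and Yannakakis \cite{CLY} used to find fixed points of contractions. We combine this with a binary search that can backtrack, as in \cite{Feige}.

The \emph{nodes} are the root $(1,x_1)$, the pairs $(h,x)$ with $2\le h\le H$, and one terminal node representing step $H+1$. There are $n_0\le2SH$ of them. Let $\Theta$ be the set of functions from nodes to multiples of $1/K$ in $[0,H]$ that vanish at the terminal node. Then $\ln|\Theta|\le SH\iota$. Put
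\[
(\mathcal T\theta)(h,x)=\max_a\inf_{P\in\mathcal P_h(x,a)}\big(f_h(x,a)+P\theta(h+1,\cdot)\big).
\]
Define $\theta^*\in\Theta$ by backward induction, rounding $\mathcal T\theta^*$ down to a multiple of $1/K$ at each node. Then $\theta^*\le\mathcal T\theta^*$, and its root value $U^*$ is at least $U_f-H/K\ge U_f-\gamma$.

\begin{lemma}\label{le:balance}
For every nonempty $\Theta'\subseteq\Theta$ there is $v\in\Theta$ such that each node maximizes $\theta-v$ for at least $|\Theta'|/n_0$ elements $\theta\in\Theta'$. Moreover, $v\ge\theta$ for some $\theta\in\Theta'$.
\end{lemma}
\begin{proof}
Consider the function
\[
v\mapsto\frac1{|\Theta'|}\sum_{\theta\in\Theta'}\max_i(\theta_i-v_i)+\frac1{n_0}\sum_iv_i\qquad(v\in\mathbb R^{n_0}).
\]
It is piecewise linear and bounded below, so it has a minimizer. Lowering $v_i$ slightly cannot decrease it, which gives the required fraction for node $i$. Add a constant so that $v$ vanishes at the terminal node. Then round $v$ down to multiples of $1/K$. This preserves each inequality $v_i\le v_j+\theta_i-\theta_j$, and so it preserves maximizers. The terminal node is a maximizer for some $\theta$, which gives $v\ge\theta\ge0$. Each node $i$ is a maximizer for some $\theta$, which gives $v_i\le\theta_i\le H$.
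\end{proof}

\paragraph{The procedure \textsc{Test}$(t)$.}
Start with the candidates $\theta\in\Theta$ whose root value is at least $t$, and put $\tau=H^3\iota/\gamma$. Repeat the following steps, and \emph{reject} $t$ when no candidate remains.
\begin{enumerate}
\item Choose $v$ by Lemma \ref{le:balance} for the remaining candidates. Make all actions available, with counters equal to zero.
\item At each visited node $(h,x)$, play the first available action $a$. If the next state is $x'$, add $v(h,x)-f_h(x,a)-v(h+1,x')-\gamma/H$ to the counter of $(h,x,a)$. Discard the action at this node if its counter exceeds $\tau$.
\item When an episode ends and some node has no available action, choose one such node. Delete every candidate $\theta$ for which that node maximizes $\theta-v$, and return to the first step.
\end{enumerate}

\begin{lemma}\label{le:test}
In its first $n$ episodes, \textsc{Test}$(t)$ collects at least $nt-\gamma n-C$, where $C=6S^3AH^6\iota^2/\gamma$. With probability at least $1-1/K$, no test run by any copy rejects a level $t\le U^*$.
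\end{lemma}
\begin{proof}
Each deletion removes at least a fraction $1/(2SH)$ of the candidates, so a test uses at most $3S^2H^2\iota$ functions $v$. Each of them has root value at least $t$. The counter increments in an episode sum to the root value of $v$, minus the episode's reward, minus $\gamma$. For each $v$ there are at most $SAH$ counters, and none exceeds $\tau+H\le2\tau$. This proves the first claim.

Suppose that $\inf_P(f_h(x,a)+Pv(h+1,\cdot))\ge v(h,x)$. Then the increments of the counter $y$ of $(h,x,a)$ have conditional mean at most $-\gamma/H$ and range at most $H$. By Hoeffding's lemma, $\exp(8\gamma y/H^3)$ is a supermartingale. So the action is discarded with probability at most $e^{-8\iota}$. At most $KH$ counters are ever used, over all copies. With probability at least $1-1/K$, no such action is discarded.

On this event, a node $(h,x)$ with no available action has $(\mathcal Tv)(h,x)<v(h,x)$. If it maximized $\theta^*-v$, with maximum $\zeta$, we would get
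\[
\theta^*(h,x)\le(\mathcal T\theta^*)(h,x)\le(\mathcal Tv)(h,x)+\zeta<v(h,x)+\zeta=\theta^*(h,x),
\]
a contradiction. So $\theta^*$ is never deleted.
\end{proof}

\paragraph{The procedure \textsc{Learn}.}
Form the binary tree of dyadic subintervals of $[0,2H)$ with $L_0=1+\lceil\log_2(2H/\gamma)\rceil\le3\iota$ levels. Its leaves have length at most $\gamma$. \textsc{Learn} calls the following procedure on $[0,2H)$, and plays arbitrarily if that call ever returns.
\begin{itemize}
\item On a leaf, run \textsc{Test} at its left endpoint until rejection, and return.
\item On an internal interval $I$, run \textsc{Test} at its midpoint for up to $\lceil2L_0C/|I|\rceil$ episodes. If there is no rejection, say that $I$ \emph{passes} and call its right half. Then, in either case, call its left half and return.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{le:learn}]
We work on the event of Lemma \ref{le:test}. By induction, a call returns only if its left endpoint exceeds $U^*$, and it is made only if its right endpoint exceeds $U^*$. So the top call never returns. Every called interval either contains $U^*$ or lies to its right, and at most $L_0$ of them contain $U^*$.

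Suppose that $q$ intervals pass during the first $n$ episodes. The called intervals split into chains of left children, each starting at $[0,2H)$ or at the right half of an interval that passed. Hence at most $L_0(1+q)$ tests are run. By Lemma \ref{le:test}, the shortfall from $nU^*$ is at most
\[
\gamma n+CL_0(1+q)+\sum_{\text{tests}}(\text{episodes in the test})\cdot(U^*-\text{level of the test}).
\]
In the last sum, the leaf containing $U^*$ contributes at most $\gamma n$. Each internal interval containing $U^*$ contributes at most $L_0C+H\le2L_0C$. At least $q-L_0$ intervals pass and lie to the right of $U^*$, and each contributes at most $-L_0C$. All other terms are nonpositive. The terms in $q$ cancel, so the shortfall is at most $2\gamma n+4L_0^2C\le2\gamma n+\Gamma/\gamma$. Replacing $U^*$ by $U_f$ adds at most $\gamma n$.

Finally, \textsc{Learn} stores its position in the tree, an episode count, one action and one counter per node, and the list of pairs ($v$, node) used for deletions in the current test. This list determines the remaining candidates, and the next $v$ can be found by enumeration. The list has at most $3S^2H^2\iota$ entries of $\mathcal O(SH\iota)$ bits each, which gives the memory bound.
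\end{proof}

\end{document}
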